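# Learning almost every sparse equal-variance linear structural equation model from polylogarithmically many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional guarantees for learning linear structural equation models (SEMs) with equal noise variances assume that no edge is weak. This assumption excludes most models: with uniformly drawn edge weights, the known sample bounds are polynomial in the number of variables $p$. We show that the assumption can be dropped. Fix any directed acyclic graph of bounded degree, and draw its weights independently from distributions with bounded densities. When the condition number is bounded, the elimination algorithm of Ghoshal and Honorio estimates the autoregression matrix to any fixed element-wise accuracy from $(\log p)^{3+o(1)}$ samples. We also determine the optimal error for such models. With sub-Gaussian noise of known variance and $\log^5p\le n\le p$ samples, it is
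$$\Theta\left(\Big(\frac{\log^2p}{n\log n}\Big)^{1/4}\right),$$
and it is attained in polynomial time. The familiar $O(\log p)$ samples do not suffice, even for constant accuracy. The upper bounds rest on a deterministic theorem that controls the error by the size of the largest connected cluster of weak edges, however weak those edges are.

## 1 Introduction

**Motivation.** Ghoshal and Honorio [1] showed that linear SEMs with equal noise variances, among others, can be learned in polynomial time from $O(\log p)$ samples. One of their aims was to avoid strong faithfulness, which fails on a large part of the parameter space [2]. Their guarantee needs a gap condition instead, and this condition has the same defect.

Take a directed path with weights uniform on $[-\frac12,\frac12]$. Its smallest weight has order $1/p$, so the condition of [1] requires about $p^4$ samples. Later bounds also grow polynomially with the reciprocal of the smallest weight.

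Nobody expects to find an edge of weight $1/p$ from few samples. The question is whether such edges prevent us from learning the other ones. In regression they do not. In causal discovery they can, because an error in the ordering changes all later comparisons, and small errors can accumulate until a strong edge is reversed.

**Our Contribution.** We answer this question for almost all weights on every bounded-degree graph.

1. We replace the gap condition by a bound $s$ on the size of clusters of weak edges. Given a precision matrix with relative error $\eta$, the algorithm of [1] has error $O(\sqrt{s\eta})$ (Theorem 1).
2. Random weights have $s=O(\log p)$. For bounded condition number, this lowers the sufficient sample size from polynomial in $p$ to $(\log p)^{3+o(1)}$. The tolerated relative spread of the noise variances rises from order $p^{-2}$ to $(\log p)^{-1-o(1)}$ (Theorem 2).
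3. A second algorithm attains the rate in the abstract (Theorem 3), and no estimator improves on it (Theorem 4).

The results have two limitations. Our bounds depend on the condition number. For constant accuracy, we locate the sample complexity only between $\log^2p/\log\log p$ and $(\log p)^{3+o(1)}$.

**Our Techniques.** We allow the algorithm to misorder vertices, and measure how much of each noise variable can be predicted from the variables placed before it. A vertex whose incoming edges are all strong leaks very little of its noise. Two layers of such vertices insulate a cluster of weak edges from mistakes made elsewhere. Within a cluster, a Gram determinant shows that squared errors accumulate only additively. The lower bound comes from rare paths whose weights rise slowly from zero and fall back. Such paths can be reversed almost invisibly.

## 2 Related Work

Peters and Bühlmann [3] proved identifiability under equal variances, and Loh and Bühlmann [4] treated variances known up to scale. Finite-sample guarantees appear in [1, 4, 5, 6, 7, 8]. Each assumes a lower bound on the edge weights, or a gap in conditional variances or scores. Among them, Daskalakis, Kandiros and Yao [8] remove the condition number and show that exact recovery needs order $B_{\min}^{-4}\log p$ samples in the worst case. Like [1], we measure element-wise error, which remains meaningful when exact recovery is out of reach.

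Weak edges obstruct uniform consistency in general Gaussian models [9]. Spirtes and Zhang [10] restore it under a weakened faithfulness assumption by letting the estimator abstain. Eigenmann, Nandy and Maathuis [11] orient additional edges by aggregating equivalence classes. Strieder and Drton [12] build confidence sets that account for an uncertain ordering, and Zhao [13] studies how weak edges lengthen honest intervals for one effect. These works do not bound the error of the whole autoregression matrix when $n\ll p$.

Our model of random weights is the bounded-density model of smoothed analysis [14]. The use of small clusters of rare events goes back to Beck [15]. We also use the dyadic bound for triangular truncation [16] and a selection rule in the style of Goldenshluger and Lepski [17].

## 3 Preliminaries

We write $[k]=\{1,\dots,k\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $|\cdot|_\infty$ is the largest absolute entry, and $M_i$ is row $i$ of a matrix $M$. Let $\mathcal G_{p,d}$ be the set of directed acyclic graphs (DAGs) on $[p]$ in which each vertex has at most $d\ge1$ neighbors. Distances in a DAG ignore directions.

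A linear SEM on $G\in\mathcal G_{p,d}$ is
$$X=BX+N,$$
where $B_{ij}\ne0$ exactly when $j\to i$, and the $N_i$ are independent and centered with variances $\sigma_i^2>0$. Its covariance and precision matrices are $\Sigma$ and $\Omega$. Put
$$L=I-B,\qquad \kappa=\|L\|^2\|L^{-1}\|^2,\qquad \omega=\log(\sigma_{\max}^2/\sigma_{\min}^2).$$
Every principal minor of $L$ equals one. In particular, $\|L\|$ and $\|L^{-1}\|$ lie in $[1,\sqrt\kappa]$.

With equal variances, $\kappa$ is the condition number of $\Sigma$. It is bounded if $|B|_\infty\le\rho/d$ for a fixed $\rho<1$. It is also bounded if the degree, the weights and the depth of $G$ are bounded.

**Definition 1 (Smooth weights).** For $\phi\ge1$, the weights of $G$ are *$\phi$-smooth* if they are independent and each has a density bounded by $\phi$.

Examples are uniform weights, and arbitrary weights subjected to independent uniform perturbations. The learner knows neither the graph nor the densities.

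We bound $\operatorname{err}(\widehat B)=\max_i\|\widehat B_i-B_i\|$, which dominates $|\widehat B-B|_\infty$. If it is at most $\varepsilon$, thresholding $\widehat B$ at $\varepsilon$ returns no false or reversed edge, and it keeps every edge of magnitude above $2\varepsilon$. A $\phi$-smooth weight has magnitude at most $2\varepsilon$ with probability at most $4\phi\varepsilon$.

## 4 Learning SEMs with unknown error variances

We analyze the population algorithm of [1], applied without change to an estimated precision matrix.

**Algorithm 1** (from [1]). The input is a positive definite matrix $\widehat\Omega$. Set $K=\widehat\Omega$ and $\widehat B=0$, and repeat until no vertex remains:

1. Choose a remaining vertex $i$ that minimizes $K_{ii}$.
2. Set $\widehat B_{ij}=-K_{ij}/K_{ii}$ for each remaining $j\ne i$.
3. Remove $i$, and replace $K$ by the Schur complement of $K_{ii}$.

Under the covariance $\widehat\Sigma=\widehat\Omega^{-1}$, step 2 regresses $X_i$ on the other remaining variables, and $1/K_{ii}$ is the residual variance. Call $\widehat\Omega$ *$\eta$-accurate* if, for some $\alpha>0$,
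$$e^{-\eta}L^TL\preceq\alpha\widehat\Omega\preceq e^{\eta}L^TL. \tag{1}$$
This covers both sampling error and unequal noise variances, since $\Omega$ itself is $\omega$-accurate.

### 4.1 Identifiability

**Definition 2 (Clusters).** A vertex $i$ is *$\beta$-fragile* if $0<|B_{ij}|\le\beta$ for some $j$. Join two fragile vertices when their distance in $G$ is at most two. The resulting components are the *$\beta$-clusters*.

**Assumption 1.** Every $\beta$-cluster has at most $s$ vertices, where $s\ge1$ is an integer, and
$$\Delta:=120\,d^2\kappa^{3/2}\sqrt{s\eta}\ \le\ \min\Big\{\beta,\ \frac1{5\sqrt d\,\log_2(2s)}\Big\}.$$

The usual minimum-weight condition is the case with no fragile vertices. Assumption 1 allows a constant fraction of the edges to be arbitrarily weak.

**Theorem 1.** *Under Assumption 1, Algorithm 1 applied to any $\eta$-accurate matrix satisfies $\operatorname{err}(\widehat B)\le\Delta$.*

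In [1], the Schur updates are replaced by repeated estimation so that errors do not accumulate. Theorem 1 shows that accumulation is confined to single clusters. It also gives a stable form of identifiability, in which the competing model need not be sparse or generic.

**Corollary 1.** *Let an SEM with equal variances satisfy Assumption 1. Every SEM that has the same covariance and log variance ratio at most $\eta$ has an autoregression matrix $B'$ with $\operatorname{err}(B')\le\Delta$.*

For almost all weights the clusters are small.

**Lemma 1.** *Let $G\in\mathcal G_{p,d}$ have $\phi$-smooth weights, and let $\beta\le(6d^3\phi)^{-2}$. With probability at least $1-\delta$, every $\beta$-cluster has at most $\lceil2\log(p/\delta)/\log(1/\beta)\rceil$ vertices.*

### 4.2 Statistical guarantees for estimation

We estimate $\Omega$ by CLIME [18], applied to median-of-means covariances and then thresholded. The tuning uses $d$, the moment bound $\mu$ below, and constant-factor upper bounds on $\|\Sigma\|$ and $\|\Omega\|$. In this subsection $c$ and $C$ are absolute constants and $\delta\le\frac12$. The following lemma is standard.

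**Lemma 2.** *Suppose that $\omega\le1$, that $\mathbb EN_i^4\le\mu\sigma_i^4$ for all $i$ with $\mu\ge3$, and that $n\ge C\log(p/\delta)$. With probability at least $1-\delta$,*
$$\|\Sigma^{1/2}\widehat\Omega\Sigma^{1/2}-I\|\le Cd^4\kappa^2\sqrt{\mu\log(p/\delta)/n}.$$

**Theorem 2 (Almost all weights).** *Let $G\in\mathcal G_{p,d}$ have $\phi$-smooth weights, and let the noise satisfy the moment bound of Lemma 2. For $\varepsilon\in(0,1)$ put $s=\lceil2\log(p/\delta)/\log(1/\varepsilon)\rceil$, and suppose that*
$$\varepsilon\le\min\{(6d^3\phi)^{-2},\ (5\sqrt d\log_2(2s))^{-1}\}.$$
*With probability at least $1-\delta$ over the weights, the following holds. If*
$$\omega\le\frac{c\,\varepsilon^2}{d^4\kappa^3s}\qquad\text{and}\qquad n\ge C\mu\, d^{16}\kappa^{10}\,\frac{s^2\log(p/\delta)}{\varepsilon^4},$$
*then Algorithm 1 satisfies $\operatorname{err}(\widehat B)\le\varepsilon$ with probability at least $1-\delta$ over the sample.*

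For bounded $d,\kappa,\phi,\mu$, take $\delta=1/p$ and $\varepsilon$ of order $1/\log\log p$. The error then tends to zero with $O(\log^3p\,(\log\log p)^4)$ samples.

## 5 Learning SEMs with known error variances

When the variances are known, we rescale the variables so that $\sigma_i=1$, and state all assumptions on that scale. In this section $d$, $\phi$, a bound $\kappa_0$ on $\kappa$, and a sub-Gaussian parameter $\nu$ of the noise are fixed. Constants may depend on them.

The analysis of Algorithm 1 charges every vertex with the largest sampling error in the graph. Within one cluster, however, most sampling errors are much smaller. Our second algorithm guesses the clusters near a vertex and limits the total error tolerated there.

**Algorithm 2.** Put
$$\eta=\sqrt{\log p/n},\qquad s=\lceil80\log p/\log n\rceil,\qquad\theta=\eta/\sqrt s,$$
and let $C_1$ be a large constant.

1. From the first half of the sample, compute $\widehat\Omega$ as in Lemma 2 with $\delta=1/p$. Let $\widetilde L$ be $I$ minus the output of Algorithm 1. With $S$ the empirical second-moment matrix of the second half, put $g_k=\widetilde L_k(\widehat\Sigma-S)\widetilde L_k^T$.
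2. Let $H$ be the graph that joins $k$ and $l$ when $|\widehat\Sigma_{kl}|>\eta$. Let $\mathcal U_i$ be the family of connected sets of $H$ that contain $i$ and have at most $8d^5s$ vertices.
3. For a vertex set $U$, call $t\in\mathbb R^p$ *admissible* if $t_k=C_1\eta$ outside $U$, while on $U$ the $t_k$ are positive integer multiples of $\theta$, are at most $C_1\eta$, and sum to at most $C_1s\theta$.
4. For each admissible $t$, run Algorithm 1 with its first step replaced by the choice of any remaining $k$ with
$$1/K_{kk}-g_k\ge1-t_k.$$
Abandon the run if there is no such vertex. Let $B^U$ be the output of the first completed run, or zero if there is none.
5. For each $i$, output $\widehat B_i=B_i^U$, where $U\in\mathcal U_i$ minimizes $\max_{U'\in\mathcal U_i}\|B_i^U-B_i^{U\cup U'}\|$.

### 5.1 Statistical guarantees for estimation

**Theorem 3 (Upper bound).** *Let $G\in\mathcal G_{p,d}$ have $\phi$-smooth weights, and let the noise be $\nu$-sub-Gaussian with unit variances. For large $p$ and $\log^5p\le n\le p$, Algorithm 2 satisfies*
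$$\mathbb P\left(\kappa\le\kappa_0\ \text{ and }\ \operatorname{err}(\widehat B)>C\Big(\frac{\log^2p}{n\log n}\Big)^{1/4}\right)\le\frac3p .$$

The matching lower bound uses unions of directed paths with weights uniform on $[-\frac12,\frac12]$ and standard Gaussian noise. These models have $d\le2$, $\phi=1$ and $\kappa\le9$.

**Theorem 4 (Lower bound).** *Let $p^{-1/3}\le\varepsilon\le\frac19$ and $\ell=\log(\varepsilon^{-1}\log p)$. There is a family of disjoint unions of directed paths such that, with these weights and this noise, the following hold as $p\to\infty$.*

*(i) Suppose that $n\le10^{-6}\log^2p/(\varepsilon^4\ell)$. For every estimator, some graph of the family has $|\widehat B-B|_\infty>\varepsilon$ with probability tending to one.*

*(ii) For every graph of the family, with probability tending to one, there is an SEM with the same distribution, log variance ratio at most $1152\,\varepsilon^2\ell/\log p$, and $|B'-B|_\infty\ge3\varepsilon$.*

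For $\log^5p\le n\le p$, take $\varepsilon$ to be a small multiple of the rate in Theorem 3. Then $\ell\le\log n$, so part (i) shows that the rate is optimal. For constant $\varepsilon$, part (i) requires order $\log^2p/\log\log p$ samples.

**Misspecified error variances.** Combine part (ii) with Corollary 1 and Lemma 1. For $p^{-1/3}\le\varepsilon\le1/\log p$, the largest spread of variances under which almost every model is identified to accuracy $\varepsilon$ has exact order $\varepsilon^2\log(1/\varepsilon)/\log p$.

## 6 Computational complexity

The estimator of Theorem 2 solves $p$ linear programs and performs one elimination with $O(p^3)$ arithmetic operations. The exponent of its running time does not depend on $d$.

Algorithm 2 may stop if $\widehat\Omega$ is not positive definite or $\|\widehat\Sigma\|>2\kappa_0$, since the proof of Theorem 3 already excludes these events. Otherwise $H$ has degree at most $\|\widehat\Sigma\|^2/\eta^2\le n$ for large $p$. In a graph of degree at most $D$, each vertex lies in at most $(eD)^{m-1}$ connected sets of size $m$. Hence $|\mathcal U_i|=n^{O(s)}=p^{O(1)}$. Each set has at most $2^{C_1s}$ admissible vectors. The running time is therefore polynomial in $p$, with an exponent that depends on $d$.

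## Appendix: Detailed Proofs

Theorems 1 and 3 both follow from a local bound that holds for any ordering. In this bound we take $\alpha=1$ in (1) and let $X$ have covariance $(L^TL)^{-1}$. Identify a row vector $u$ with the random variable $uLX$. Then $\|u\|^2$ is its variance, and the basis vector $e_k$ is the noise at vertex $k$.

Given an ordering, relabel the vertices as $1,\dots,p$, with $p$ removed first. Let
$$\mathcal H_k=\operatorname{span}(X_1,\dots,X_{k-1})=\{u:(uL)_j=0\text{ for all }j\ge k\},$$
and let $P_k$ be the orthogonal projection onto $\mathcal H_k$. Define
$$r_k=X_k-P_kX_k,\qquad v_k=\|r_k\|^2,\qquad f_k=\max\{0,-\log v_k\},\qquad\lambda_k=\|P_ke_k\|.$$
Thus
$$|u_k|\le\lambda_k\|u\|\qquad\text{for all }u\in\mathcal H_k. \tag{2}$$

If $c$ is fragile, let $U_c$ be the set of vertices within distance two of its cluster. Otherwise let $U_c=\{c\}$. Then $|U_c|\le2d^2s$. Put $F_c=\sum_{k\in U_c}f_k$.

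**Lemma 3.** *Suppose that Assumption 1 and (1) hold, and that $v_k\ge e^{-2\eta}$ for all $k$. Let $\widehat B_i$ be the regression of $X_i$ on $X_1,\dots,X_{i-1}$ under $\widehat\Sigma$. Then, for every $i$,*
$$\|r_i-e_i\|\le56\,d\kappa\max_{\operatorname{dist}(c,i)\le2}\sqrt{F_c},\qquad \|\widehat B_i-B_i\|\le\sqrt\kappa\,\big(\|r_i-e_i\|+3\sqrt\eta\big).$$

**Proof.** Put
$$\lambda=28d\sqrt{\kappa s\eta},\qquad b=3\sqrt d\,\|L\|\lambda,\qquad\zeta=2db\|L^{-1}\|.$$
Assumption 1 gives $\lambda\le\frac13$, $b\le\beta$ and $\zeta\log_2(2s)\le\frac13$. Since $F_c\le4d^2s\eta$, we also have $14\sqrt{\kappa F_c}\le\lambda$.

We prove by downward induction on $i$ that
$$\lambda_i\le14\sqrt{\kappa F_i},\qquad \|B_{[i-1],i}\|\le3\sqrt d\,\|L\|\max_{c\ge i:\,L_{ci}\ne0}\lambda_c\le b. \tag{3}$$
Assume (3) for all indices above $i$. Then every edge $j\to k$ with $j>k$ and $j>i$ has magnitude at most $b$.

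*Step 1: vertices that are not fragile.* Let $c\ge i$ be such a vertex. Since $b\le\beta$, all its parents precede it. So $r_c=e_c-P_ce_c$, and
$$\lambda_c^2=1-v_c\le f_c. \tag{4}$$

*Step 2: later coordinates are small.* For any $k$, write $T=\{k+1,\dots,p\}$. A vector $u$ lies in $\mathcal H_{k+1}$ exactly when
$$u_T=u_{[k]}B_{[k],T}L_{TT}^{-1}. \tag{5}$$
Let $k\ge i$. The matrix $B_{[k],T}$ has entries of magnitude at most $b$, and at most $d$ nonzero entries in each row and column. Its norm is therefore at most $db$. The columns of $L$ indexed by $T$ have least singular value at least $1/\|L^{-1}\|$, and $db\le1/(2\|L^{-1}\|)$. It follows that
$$\|L_{TT}^{-1}\|\le2\|L^{-1}\|,\qquad\|u_T\|\le\zeta\|u\|\quad\text{for }u\in\mathcal H_{k+1}. \tag{6}$$

*Step 3: a well-conditioned family.* In Steps 3 to 5, suppose that $i$ is fragile, with cluster $A$. Let $\Lambda=\{k\in A:k\ge i\}=\{k_1<\dots<k_m\}$.

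For $k\in\Lambda$, let $V_k$ be the element of $\mathcal H_{k+1}$ whose first $k$ coordinates agree with $e_k$. By (5),
$$(V_kL)_k=1-L_{kT}L_{TT}^{-1}L_{Tk}=1,$$
because this Schur complement is a ratio of principal minors of $L$. Hence $V_k\in X_k+\mathcal H_k$. Let $V$ have rows $V_k$, and let $E$ have rows $V_k-e_k$. We claim that $\|E\|\le\frac12$.

Group the columns into blocks $(k_{t-1},k_t]$ for $2\le t\le m+1$, where $k_{m+1}=p$. Row $k_a$ of $E$ is supported on the blocks with $t>a$. Classify the pairs $a<t$ by the highest binary digit in which $a-1$ and $t-1$ differ. There are at most $\log_2(2s)$ classes. Each class is a union of rectangles with disjoint rows and disjoint columns.

For each rectangle there is a $k\in\Lambda$ such that its rows are at most $k$ and its columns exceed $k$. Combinations of those rows of $V$ lie in $\mathcal H_{k+1}$, so (6) bounds the norm of the rectangle by $\zeta\|V\|$. Therefore $\|E\|\le\frac13\|V\|\le\frac13(1+\|E\|)$. This proves the claim, and gives $\|V\|\le\frac32$.

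*Step 4: insulation.* Let $\partial=U_i\setminus A$ and $R=[p]\setminus U_i$. No vertex of $\partial$ is fragile.

Fix $c\in\partial$. Column $c$ of $V$ vanishes unless $c>i$, and it is supported on the rows $k<c$. These rows lie in $\mathcal H_c$. Applying (2) and (4) to their combinations shows that the column has squared norm at most $\|V\|^2\lambda_c^2\le\frac94f_c$.

Next split a row $u=V_k$ by its support as $u^A+u^\partial+u^R$, and consider any $j>k$.

- If $j$ is within distance one of $A$, then $(u^RL)_j=0$.
- Otherwise $(u^AL)_j=0$. Since $(uL)_j=0$, we get $(u^RL)_j=-(u^\partial L)_j$.

The vector $u^R$ is supported on $T=\{k+1,\dots,p\}$, and we have just shown that $\|u^R_TL_{TT}\|\le\|L\|\|u^\partial\|$. By (6), $\|u^R\|\le2\sqrt\kappa\,\|u^\partial\|$.

Write $V=[W,\ Y]$, where $W$ consists of the columns in $\Lambda$. The columns in $A\setminus\Lambda$ vanish, so
$$\|Y\|_F^2\le\tfrac94(1+4\kappa)F_i.$$
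The matrix $W$ is unit triangular, and $\|W^{-1}\|\le2$ by Step 3. Hence
$$\gamma:=\|W^{-1}Y\|_F^2\le45\kappa F_i,\qquad\det(VV^T)=\det(I+W^{-1}YY^TW^{-T})\le e^\gamma.$$
The row space of $V$ is that of $[I,\ W^{-1}Y]$. So $e_i$ is within distance $\sqrt\gamma$ of it.

*Step 5: the Gram determinant.* Let $w\in\mathcal H_i$ be a unit vector, and let $\Pi$ be the projection onto the row space of $V$. We compute the Gram determinant of $w,V_{k_1},\dots,V_{k_m}$ in two ways.

Orthogonalize first in the order listed. All vectors before $V_k$ lie in $\mathcal H_k$, so the determinant is at least $\prod_{k\in\Lambda}v_k\ge e^{-F_i}$. Placing $w$ last shows that it equals $\det(VV^T)(1-\|\Pi w\|^2)$. Thus $\|\Pi w\|^2\le F_i+\gamma$, and
$$|w_i|\le\|\Pi w\|+\|e_i-\Pi e_i\|\le\sqrt{F_i+\gamma}+\sqrt\gamma\le14\sqrt{\kappa F_i}.$$
Together with Step 1, this proves the first part of (3).

*Step 6: reversed edges.* Let $y=B_{[i-1],i}^T$. By (5), there is a $u\in\mathcal H_i$ with $u_{[i-1]}=y$. From (2) and (6),
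$$\|u\|^2\le\|y\|^2+(\lambda^2+\zeta^2)\|u\|^2,$$
so $\|u\|\le2\|y\|$. The equation $(uL)_i=0$ reads $\|y\|^2=\sum_{c\ge i}u_cL_{ci}$. Column $i$ of $L$ has $\ell_1$ norm at most $\sqrt{2d}\,\|L\|$, and $u\in\mathcal H_c$ for every $c\ge i$. Now (2) gives the second part of (3), which completes the induction.

*Step 7: the rows.* We have $r_i=(I-P_i)(e_i+z)$ with $z=\sum_{j>i}B_{ij}X_j$. By (3),
$$\|r_i-e_i\|\le\lambda_i+\sqrt d\,\|L^{-1}\|\max_{j>i}|B_{ij}|\le4d\sqrt\kappa\max_{\operatorname{dist}(c,i)\le2}\lambda_c.$$
This yields the first claim, and also $\|r_i\|\le1+\Delta\le\frac65$.

Let $\hat r_i=(e_i-\widehat B_i)L^{-1}$. It minimizes the $\widehat\Sigma$-variance over $r_i+\mathcal H_i$, so (1) gives $\|\hat r_i\|^2\le e^{2\eta}v_i$. Since $r_i\perp\mathcal H_i$, we obtain $\|\hat r_i-r_i\|^2\le(e^{2\eta}-1)v_i\le9\eta$. The second claim follows from $B_i-\widehat B_i=(\hat r_i-e_i)L$. ∎

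**Proof of Theorem 1.** Consider the step at which the remaining set is $[k]$. Let $j$ be its last vertex in a topological order of $G$. The noise at $j$ is uncorrelated with the parents of $j$ and with all other remaining variables. So the residual variance of $X_j$ given the other remaining variables is at least one. By (1), it is at least $e^{-\eta}$ under $\widehat\Sigma$.

The algorithm removes a vertex of largest residual variance under $\widehat\Sigma$. A second use of (1) therefore gives $v_k\ge e^{-2\eta}$. Lemma 3 with $F_c\le4d^2s\eta$ bounds the error by $\sqrt\kappa\,(112d^2\kappa\sqrt{s\eta}+3\sqrt\eta)\le\Delta$. ∎

**Proof of Corollary 1.** The matrix $(I-B')^T(I-B')$ is $\eta$-accurate. Given the exact precision matrix of an equal-variance SEM, Algorithm 1 returns its autoregression matrix [1, Theorem 1]. So it returns $B'$ on this input, and Theorem 1 applies. ∎

**Proof of Lemma 1.** Different vertices have disjoint sets of incoming edges. They are therefore fragile independently, each with probability at most $2d\phi\beta$. The graph joining vertices at distance at most two has degree at most $d^2$. Counting its connected sets of size $s+1$, the probability that some cluster has more than $s$ vertices is at most
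$$p\,(ed^2)^s(2d\phi\beta)^{s+1}\le p\,\beta^{(s+1)/2}.$$
For the stated size this is at most $\delta$. ∎

**Proof of Lemma 2.** Independence of the noise gives $\mathbb EX_i^4\le\mu\Sigma_{ii}^2$, so $\operatorname{Var}(X_iX_j)\le\mu\|\Sigma\|^2$. For a variable of variance $v$, the median-of-means estimator has error $O(\sqrt{v\log(1/\delta)/n})$ with probability at least $1-\delta$ [19]. A union bound yields a matrix $\bar\Sigma$ with
$$|\bar\Sigma-\Sigma|_\infty\le\tau:=C\|\Sigma\|\sqrt{\mu\log(p/\delta)/n}.$$

Each column of $\Omega$ has at most $d^2+1$ nonzero entries, and thus $\ell_1$ norm at most $M=\sqrt{d^2+1}\,\|\Omega\|$. For column $j$, CLIME minimizes $\|w\|_1$ subject to $|\bar\Sigma w-e_j^T|_\infty\le M\tau$. The true column is feasible, so $\|w\|_1\le M$. Consequently
$$|w-\Omega e_j^T|_\infty\le M|\Sigma w-e_j^T|_\infty\le2M^2\tau.$$

Symmetrize the estimate and threshold it at $2M^2\tau$. The result is supported within the support of $\Omega$ and has element-wise error at most $4M^2\tau$. Hence $\|\widehat\Omega-\Omega\|\le4(d^2+1)M^2\tau$. Multiply by $\|\Sigma\|$ and use $\|\Sigma\|\|\Omega\|\le e\kappa$. ∎

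**Proof of Theorem 2.** Apply Lemma 1 with $\beta=\varepsilon$. If the bound in Lemma 2 is $x\le\frac12$, then $\widehat\Omega$ is $(\omega+2x)$-accurate. The hypotheses give $\omega+2x\le\varepsilon^2/(120^2d^4\kappa^3s)$. So Assumption 1 holds with $\Delta\le\varepsilon$, and Theorem 1 applies. ∎

**Proof of Theorem 3.** Assume $\kappa\le\kappa_0$, and put $\beta=n^{-1/20}$. Since $n\ge\log^5p$,
$$\sqrt{s\eta}=o(n^{-1/10}),\qquad\eta^2+\eta\sqrt{s\eta}=o(\theta).$$
Use Lemmas 1 and 2 with $\delta=1/p$. Outside an event of probability $2/p$, all $\beta$-clusters have size at most $s$ and $\|\widehat\Sigma-\Sigma\|=O(\eta)$. Assumption 1 then holds with any fixed multiple of $\eta$, so Theorem 1 gives $\|\widetilde L_k-L_k\|=O(\sqrt{s\eta})$. Condition on the weights and on the first half of the sample.

*Step 1: invisible edges.* For each $i$, restrict $H$ to $i$ and its parents. Let $J'$ be the component of $i$, and let $J$ be the set of remaining parents. The noise $N_i$ is uncorrelated with $X_J$, so $L_{iJ}\Sigma_{JJ}=-L_{iJ'}\Sigma_{J'J}$. The entries of $\Sigma_{J'J}$ are $O(\eta)$, and hence $\|B_{iJ}\|=O(\eta)$.

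Delete the edges from $J$ to $i$, for every $i$. Call the result $B^\circ$, and put $L^\circ=I-B^\circ$. Then $\|B^\circ-B\|=O(\eta)$, and each cluster of $B^\circ$ lies in a cluster of $B$. The matrix
$$\Gamma=L^\circ\widehat\Sigma L^{\circ T}-I$$
has norm $O(\eta)$. From now on, $r_k$, $v_k$, $f_k$ and $U_c$ refer to $B^\circ$.

The union of the sets $U_c$ with $\operatorname{dist}(c,i)\le2$ is connected in the graph of $B^\circ$ and has at most $4d^4s$ vertices. Adding the parents of its vertices in that graph makes it connected in $H$. So it lies in some $U_i^*\in\mathcal U_i$.

*Step 2: the noise.* Put $\xi_k=\widetilde L_k(S-\Sigma)\widetilde L_k^T$. The matrix $\widetilde L\widehat\Sigma\widetilde L^T$ is diagonal with bounded entries, so $\|\widetilde LL^{-1}\|=O(1)$. For any signs, $\sum_{k\in U}\pm\xi_k$ is thus a centered quadratic form in the noise of the second half. Its matrix $M$ has $\|M\|=O(1/n)$ and $\|M\|_F^2=O(|U|/n)$.

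By the Hanson–Wright inequality [20], such a form exceeds $x$ with probability at most $2\exp(-c\min\{x^2/\|M\|_F^2,\ x/\|M\|\})$. Take a union bound over the singletons, the $p^{O(1)}$ sets used in Algorithm 2, and their $2^{O(s)}$ sign patterns. With probability at least $1-1/p$,
$$\max_k|\xi_k|=O(\eta),\qquad\sum_{k\in U}|\xi_k|=O(\sqrt s\,\eta)=O(s\theta)\quad\text{for all these }U. \tag{7}$$

*Step 3: linearization.* Since $N_k$ is uncorrelated with the deleted parents, $L^\circ_k\Sigma L_k^{\circ T}=1+O(\eta^2)$. Replacing $\widetilde L_k$ by $L_k^\circ$ in $\widetilde L_k(\widehat\Sigma-\Sigma)\widetilde L_k^T$ costs $O(\eta\sqrt{s\eta})$. Hence
$$g_k=\Gamma_{kk}-\xi_k+o(\theta).$$

Consider any ordering with $\|r_k-e_k\|=O(\sqrt{s\eta})$, and let $\hat v_k$ be the residual variance of $X_k$ on its predecessors under $\widehat\Sigma$. Then
$$\hat v_k=\min_{h\in\mathcal H_k}\big\{v_k+\|h\|^2+(r_k+h)\Gamma(r_k+h)^T\big\}=v_k+r_k\Gamma r_k^T+O(\eta^2).$$
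It follows that, uniformly in $k$,
$$\hat v_k-g_k=v_k+\xi_k+o(\theta). \tag{8}$$

*Step 4: some run completes.* For $k\in U$, let $t_k$ be the least multiple of $\theta$ that is at least $|\xi_k|+\theta$. By (7), for large $C_1$ this defines an admissible vector with $t_k\ge|\xi_k|+\theta$ for all $k$.

Fix a topological order of $G$. In that order $r_k=e_k$ and $v_k=1$, so (8) gives $\hat v_k-g_k\ge1-t_k$. At any stage of the run, let $k$ be the last remaining vertex in this order. The other remaining vertices form a subset of its predecessors, so $1/K_{kk}\ge\hat v_k$. Thus $k$ may be removed, and the run is never abandoned.

*Step 5: completed runs are accurate.* Since $g_k$ and $t_k$ are $O(\eta)$, the ordering of any completed run has $v_k\ge1-O(\eta)$ for all $k$. Lemma 3 applies to $B^\circ$ with a fixed multiple of $\eta$, and gives $\|r_k-e_k\|=O(\sqrt{s\eta})$. So (8) holds for this ordering, and
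$$v_k\ge1-t_k-|\xi_k|-\theta.$$
By (7) and admissibility, $\sum_{k\in U}f_k=O(s\theta)$. If $U\supseteq U_i^*$, Lemma 3 now gives
$$\|B_i^U-B_i\|\le\varepsilon:=C\sqrt{s\theta}=C(s\log p/n)^{1/4}.$$

*Step 6: selection.* The criterion in the last step of Algorithm 2 is at most $2\varepsilon$ at $U_i^*$. The selected set $U$ therefore satisfies $\|B_i^U-B_i^{U\cup U_i^*}\|\le2\varepsilon$. Hence $\|\widehat B_i-B_i\|\le3\varepsilon$. ∎

**Proof of Theorem 4.** Let $r=\lceil\log p/(8\ell)\rceil$ and $a=9\varepsilon^2/r$. The family consists of all graphs formed by $\lfloor p/(2r)\rfloor$ fixed disjoint paths on $2r$ vertices each, with every path directed forward or backward. Leftover vertices are isolated.

On one path, let $b_1,\dots,b_{2r-1}$ be the weights, and put $b_0=b_{2r}=0$. Call the path a *ramp* if
$$a\,m_j\le b_j^2\le a(m_j+1)\quad\text{for all }j,\qquad\text{where } m_j=\min\{j,2r-j\}.$$
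Since $a(r+1)\le\frac14$, each weight satisfies its condition with probability at least $\sqrt{a/(r+1)}\ge\varepsilon/r$. We have $r\le\log p$ and $2r-1\le1+\log p/(4\ell)$. So a path is a ramp with probability at least
$$(\varepsilon/r)^{2r-1}\ge p^{-1/4}\varepsilon/\log p\ge p^{-7/12}/\log p. \tag{9}$$
The middle edge of a ramp has $|b_r|\ge3\varepsilon$.

Let $\Omega^+$ and $\Omega^-$ be the precision matrices of the two directions with the same weights, and let $\Sigma^\pm$ be their inverses. Then $\|\Sigma^\pm\|\le4$. The two precision matrices have the same off-diagonal entries, and
$$D:=\Omega^+-\Omega^-=\operatorname{diag}(b_j^2-b_{j-1}^2)_{j\in[2r]}.$$
On a ramp, $\|D\|\le2a$. The sum of the two Kullback–Leibler divergences for one observation is then
$$\tfrac12\operatorname{tr}(D\Sigma^+D\Sigma^-)\le8\|D\|_F^2\le64ra^2=5184\,\varepsilon^4/r.$$

For (i), the divergence for $n$ observations is at most $\frac14\log p$. By the Bretagnolle–Huber inequality [21], every test between two equally likely laws at divergence $x$ errs with probability at least $\frac14e^{-x}$. So the direction of a ramp is misjudged with probability at least $\frac14p^{-1/4}$.

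Choose the directions independently and uniformly, and reveal the undirected weights to the estimator. The posterior distribution of the directions factorizes over the paths. By (9), the probability of orienting every ramp correctly is at most
$$\Big(1-\frac{p^{-5/6}}{4\log p}\Big)^{\lfloor p/(2r)\rfloor}\longrightarrow0.$$
An estimate with element-wise error at most $\varepsilon$ orients every ramp through its middle edge. Some fixed choice of directions is at least as hard as the average, which proves (i).

For (ii), a ramp exists with probability tending to one by (9). It is a Gaussian Markov chain, so it is also an SEM on the reversed path. Since $\|D\|\le2a$ and $\Omega^\pm\succeq I/4$,
$$e^{-8a}\Omega^-\preceq\Omega^+\preceq e^{8a}\Omega^-.$$
The noise variances of the reversed representation therefore lie in $[e^{-8a},e^{8a}]$. Leave the other paths unchanged. The resulting SEM has log variance ratio at most $16a\le1152\,\varepsilon^2\ell/\log p$, and its autoregression matrix has a zero where $B$ has the entry $b_r$. ∎
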